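# Optimal Estimation of Sparse Eigenspaces of Large Density Matrices from Nonadaptive Pauli Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of $b$ qubits has a density matrix of size $d=2^b$. When all Pauli observables are measured equally often, a low-rank density matrix requires exponentially many copies to estimate, even if its eigenvectors are sparse. This paper shows that polynomially many copies suffice, with no adaptivity and no entangling gates, if the outcome on each qubit is recorded and the Pauli settings are drawn from a suitable fixed distribution. The result holds for every fixed rank $r$ and for eigenvectors in any $\ell_\delta$ ball with $\delta<1$. The estimator is computable in polynomial time. A minimax lower bound is derived over all nonadaptive single-qubit measurements. For eigenvectors with a fixed number of nonzero entries the two bounds match: with $N$ copies, the optimal mean squared error is of order $(\log d)^{\lfloor\log_2 r\rfloor}/N$ for $r\ge2$ and $(\log\log d)/N$ for $r=1$. These rates hold for both the eigenspace and the density matrix.

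**Key words and phrases:** Experimental design, minimax estimation, Pauli measurement, principal component analysis, quantum state tomography, sparsity.

## 1 Introduction

Quantum state tomography reconstructs a density matrix from measurements on identically prepared systems. Many states prepared in the laboratory, such as GHZ states and the W states of Häffner *et al.* (2005), are close to low-rank matrices with sparse eigenvectors. Such a matrix has a short description, and one would like its estimation to be correspondingly cheap. This is most useful for the simplest experiments, in which each qubit is measured in a Pauli basis and all bases are chosen in advance.

Cai, Kim and Wang (2017) formulated the sparse eigenspace problem. They measure each of the $d^2-1$ Pauli observables equally often. For eigenvectors in an $\ell_\delta$ ball of size $s$ with $0<\delta<2/3$, they obtained the minimax rate of this experiment. In terms of the total number $N$ of copies it is $s(d\log d/N)^{1-\delta/2}$, so the cost remains exponential in the number of qubits. Without sparsity, Grewal *et al.* (2026) showed that nearly $d$ copies, measured in nonadaptive Pauli bases, suffice for pure states.

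Polynomial sample sizes for sparse states were obtained recently with stronger resources. Sen (2026) gave nearly optimal algorithms that use entangling gates. Lee, Jiang and Sharma (2026) use only single-qubit measurements, but adaptively: they first find the support and then choose measurements for each matrix entry. Goldar *et al.* (2026) showed that, for some structured families, nonadaptive Pauli designs are exponentially worse than adaptive ones. To our knowledge, no polynomial bound for sparse states was known for a nonadaptive single-qubit design, even in rank one.

The present paper gives such a bound for every fixed rank and determines the optimal dependence on the dimension. Put
$$
\ell=\lfloor\log_2r\rfloor,\qquad 
\Lambda=\begin{cases}\log(2b),& r=1,\\ b^{\ell},& r\ge2.\end{cases}\tag{1.1}
$$
For exactly sparse eigenvectors, our estimator has risk at most $\Lambda/N$ times a polynomial in $s$. No nonadaptive single-qubit design has risk of smaller order than $1\wedge(\Lambda/N)$. We do not determine the optimal power of $s$, or the optimal rate for $\delta>0$.

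The exponent $\ell$ arises as follows. Measuring all qubits in the $\sigma_1$ or $\sigma_2$ basis reveals only the sums of the entries $\rho_{xy}$ with a common difference $x-y$. Separating the terms requires $\sigma_3$ measurements, but a $\sigma_3$ measurement on a qubit where $x$ and $y$ differ destroys the entry. If the support is unknown, each correctly placed $\sigma_3$ therefore costs a factor of about $b$. We prove that low rank limits the number of such placements to $\ell$, and that the remaining signal is not exponentially small.

Several ingredients have precedents. Conditioning on a prefix of the qubits is used by Gupta, He and O'Donnell (2025) and Grewal *et al.* (2026). The principle that rank $r$ can be witnessed on about $\log_2r$ coordinates appears in identity testing (Agrawal, Saha and Saxena (2013)), and for diagonal matrices in population recovery (Wigderson and Yehudayoff (2016)). Positivity was used in place of a rank constraint by Kalev, Kosut and Deutsch (2015). Our main technical step combines maximal-volume submatrices (Goreinov and Tyrtyshnikov (2001)) with Jensen's formula, applied one variable at a time as in Mahler (1962).

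Section 2 describes the measurements. Section 3 presents the model, the design and the estimator. Section 4 gives the upper and lower bounds for the eigenspace, and Section 5 those for the density matrix. Section 6 proves the theorems from two propositions, which are proved in the Appendix.

## 2 Quantum state tomography with Pauli settings

### 2.1 Quantum states and local designs

A density matrix $\rho$ is a positive semidefinite $d\times d$ matrix of unit trace. Its rows and columns are indexed by strings $x\in\{0,1\}^b$. We write $[k]=\{1,\dots,k\}$, and $x_A$ for the restriction of $x$ to $A\subset[b]$. The spectral norm, the Frobenius norm and the largest modulus of an entry are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The Pauli matrices are $\sigma_0=I$, $\sigma_1$, $\sigma_2$ and $\sigma_3=\mathrm{diag}(1,-1)$. The letter $C$ denotes constants that depend only on the rank $r$.

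A *nonadaptive local design* is a list of $N$ measurements, one per copy, each a tensor product of arbitrary single-qubit measurements (POVMs). The list may be random, but it is drawn before any outcome is seen.

### 2.2 Pauli settings and their outcomes

Given $A\subset[b]$, measure $\sigma_3$ on the qubits in $A$, with outcome $t\in\{0,1\}^A$. On every other qubit $j$, measure $\sigma_1$ or $\sigma_2$ according to an independent fair coin. Write the observed eigenvector as $(1,\bar z_j)^{\mathsf T}/\sqrt2$, where $z_j\in\{\pm1,\pm\mathrm i\}$. For a matrix $M$ define
$$
M(A,t,z)=\sum_{x,y:\ x_A=y_A=t}M_{xy}\,z^{x-y},\qquad z^w=\prod_j z_j^{w_j}.
$$
Given $A$, the outcome $(t,z)$ has probability $4^{|A|-b}\rho(A,t,z)$.

For independent $z_j$ uniform on $\{\pm1,\pm\mathrm i\}$, put
$$
\|M\|_{A,t}^2=E_z|M(A,t,z)|^2=\sum_{w\in\{0,\pm1\}^b}\Big|\sum_{x_A=y_A=t,\ x-y=w}M_{xy}\Big|^2,
\qquad \|M\|_A^2=\sum_t\|M\|_{A,t}^2.\tag{2.1}
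$$
The same value results if the $z_j$ are uniform on the unit circle, because the monomials $z^w$ with $w\in\{0,\pm1\}^b$ are orthonormal in both cases.

## 3 Eigenspace estimation

### 3.1 Model set-up

We use the class of Cai, Kim and Wang (2017), with $s\ge1$ in place of their $\pi(d)$. Let $\mathcal F_\delta(r,s)$ consist of the density matrices with a spectral decomposition
$$
\rho=\sum_{\nu=1}^r\lambda_\nu q_\nu q_\nu^\dagger,\qquad \lambda_1\ge\dots\ge\lambda_r\ge\lambda_{r+1}=0,\qquad \sum_x|q_{\nu x}|^\delta\le s .
$$
For $\delta=0$, the last sum is the number of nonzero entries.

The target is the span of $Q=(q_1,\dots,q_m)$, where $m\le r$ and $\lambda_m>\lambda_{m+1}$. For two such matrices with orthonormal columns, the losses are
$$
\|\sin(Q,Q')\|_F^2=\tfrac12\|QQ^\dagger-Q'Q'^\dagger\|_F^2,\qquad \|\sin(Q,Q')\|_2^2=\|QQ^\dagger-Q'Q'^\dagger\|_2^2 .
$$
The second is at most the first.

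### 3.2 The design and the least squares estimator

Define a probability distribution on subsets of $[b]$ by
$$
\mu(A)=\frac{(|A|+1)^{-\ell-1}}{Z_b\binom b{|A|}},\qquad Z_b=\sum_{k=0}^b(k+1)^{-\ell-1}.
$$
Note that $b^\ell Z_b\le C\Lambda$. Let $\|M\|_\mu^2=\sum_A\mu(A)\|M\|_A^2$. This is a Euclidean norm, since $A=\{j:x_j=y_j\}$ isolates $M_{xy}$ in (2.1). If $A\sim\mu$ and $\omega=(A,t,z)$ is the resulting observation, then every Hermitian $M$ satisfies
$$
E\,M(\omega)=\langle M,\rho\rangle_\mu .\tag{3.1}
$$

**Algorithm 1.** Let $N\ge2$ and $n=\lfloor N/2\rfloor$.

1. Measure $n$ copies with $A=[b]$. Let $\widehat S$ be the set of strings observed.
2. Measure $n$ further copies with independent $A\sim\mu$, obtaining $\omega_1,\dots,\omega_n$.
3. Let $\widehat\rho$ minimize $\|M\|_\mu^2-\frac2n\sum_{i=1}^nM(\omega_i)$ over positive semidefinite $M$ that have trace at most one and vanish outside $\widehat S\times\widehat S$.
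4. Let $\widehat Q$ consist of $m$ leading eigenvectors of $\widehat\rho$.

Step 2 does not use the outcomes of Step 1, so the design is nonadaptive. Neither $s$ nor $\delta$ is an input.

**Remark 1.** Let $\kappa(j)$ be the $\mu$-probability that $A$ avoids a given set of $j$ qubits. By (2.1),
$$
\|M\|_\mu^2=\sum_{x-y=x'-y'}M_{xy}\overline{M_{x'y'}}\;\kappa(\|x-y\|_1+\|x-x'\|_1).
$$
Step 3 is therefore an explicit convex program in $|\widehat S|^2\le n^2$ variables. It can be solved to objective accuracy $1/n$ in time polynomial in $b$ and $n$. This accuracy changes $\widehat\rho$ by at most $n^{-1/2}$ in $\|\cdot\|_\mu$, which affects only the constants below.

## 4 Theory for the eigenspace estimator

### 4.1 Convergence rate

Let $a=r^2+4r+20$, and define
$$
\varepsilon_0=s^4(s\wedge b)^a\,\frac{\Lambda}{N},\qquad 
\varepsilon_\delta=s\Big(\frac{s^2b^a\Lambda}{N^{1-\delta}}\Big)^{(2-\delta)/4}\quad(0<\delta<1).
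$$

**Theorem 1.** *Let $0\le\delta<1$. For all $b\ge1$, $N\ge2$ and $\rho\in\mathcal F_\delta(r,s)$,*
$$
E\|\sin(Q,\widehat Q)\|_2^2\le E\|\sin(Q,\widehat Q)\|_F^2\le\frac{C\varepsilon_\delta}{(\lambda_m-\lambda_{m+1})^2}.
$$

**Remark 2.** For fixed $r$, $\delta$ and eigenvalue gap, error $\epsilon$ is reached with a number of copies polynomial in $s$, $\log d$ and $1/\epsilon$. This covers the whole range $\delta<2/3$ of the upper bound of Cai, Kim and Wang (2017), whose design has $N\ge d^2-1$. We have not optimized $a$.

**Remark 3.** It is essential to record the outcome on each qubit, and not only the product of the outcomes. For basis vectors $e_0$ and $e_x$, the states $(e_0\pm e_x)/\sqrt2$ are distinguished only by Pauli observables whose $\sigma_1$ and $\sigma_2$ factors lie exactly on the support of $x$. There are $d-1$ choices of $x$, so a nonadaptive design of two-outcome Pauli observables needs $N$ of order at least $d$.

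### 4.2 Optimality of the design and the estimator

**Theorem 2.** *Fix $\lambda_1\ge\dots\ge\lambda_r>0$ with sum one, and $m\le r$ with $\lambda_m>\lambda_{m+1}$. Let $b\ge\ell+2$. For every nonadaptive local design and every estimator $\check Q$,*
$$
\sup_\rho E\|\sin(Q,\check Q)\|_2^2\ \ge\ c\,\Big(1\wedge\frac\Lambda N\Big).
$$
*The supremum is over $\rho\in\mathcal F_0(r,4)$ with these eigenvalues, and $c>0$ depends only on $r$ and $\lambda_r$.*

Since the losses are bounded, Theorems 1 and 2 give the following.

**Corollary 1.** *Fix $r$, $s\ge4$, $m$ and the eigenvalues as in Theorem 2. The minimax risk over $\mathcal F_0(r,s)$, minimized over all nonadaptive local designs, has order*
$$
1\wedge\frac{\log\log d}{N}\quad(r=1),\qquad\qquad 1\wedge\frac{(\log d)^{\lfloor\log_2r\rfloor}}{N}\quad(r\ge2)
$$
*under both losses, uniformly in $b\ge\ell+2$ and $N\ge2$. Algorithm 1 attains this order.*

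**Remark 4.** For fixed sparsity in a known basis, the adaptive method of Lee, Jiang and Sharma (2026) uses a number of copies free of $d$. Thus $\Lambda$ is the exact dimensional cost of choosing the measurements in advance.

**Remark 5.** A polynomial bound is impossible when the rank grows with $b$. Take $m=r=2^\ell\ge2$ and equal eigenvalues. The proof of Theorem 2 gives two states with orthogonal ranges that cannot be reliably distinguished when $N\le\binom b\ell/(16r)$. For $r$ of order $b$, this is $b^{(1-o(1))\log_2b}$ copies, although the states have only $4r$ nonzero entries.

## 5 Reconstruction of low-rank density matrices

The density matrix can be estimated at the same rate, and the upper bound needs no eigenvalue gap.

**Theorem 3.** *(i) Under the assumptions of Theorem 1, but with no gap condition, $E\|\widehat\rho-\rho\|_F^2\le C\varepsilon_\delta$.*

*(ii) Under the assumptions of Theorem 2, every estimator $\check\rho$ satisfies $\sup_\rho E\|\check\rho-\rho\|_2^2\ge c\,(1\wedge\Lambda/N)$.*

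**Remark 6.** The trace of $\widehat\rho$ may be less than one. Its Frobenius projection onto the convex set of density matrices obeys the same bound.

## 6 Proofs

### 6.1 Proofs of Theorems 1 and 3(i)

The first proposition is the main step. It is deterministic, and with $s=d$ it requires no sparsity.

**Proposition 1.** *Let $\Delta$ be a Hermitian $d\times d$ matrix with at most $r$ negative eigenvalues and at most $s$ nonzero rows. Then*
$$
\|\Delta\|_{\max}^2\le C\,(s\wedge b)^a\,\Lambda\,\|\Delta\|_\mu^2 .
$$

**Proposition 2.** *Let $0\le\delta<1$ and $L=\sum_{x:\rho_{xx}>0}\rho_{xx}^{\delta/2}$. Then $E\|\widehat\rho-\rho\|_\mu^2\le12L^2n^{\delta-1}$.*

**Proof of Theorem 3(i).** The matrix $\Delta=\widehat\rho-\rho$ is positive semidefinite on the kernel of $\rho$, so it has at most $r$ negative eigenvalues. Also $L\le rs$, since $\rho_{xx}\le\max_\nu|q_{\nu x}|^2$.

If $\delta=0$, then $\Delta$ has at most $rs$ nonzero rows almost surely. Hence $\|\Delta\|_F^2\le(rs)^2\|\Delta\|_{\max}^2$, and the two propositions give the claim.

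Now let $\delta>0$ and $\eta=\|\Delta\|_{\max}$. The propositions give $E\eta^2\le Cs^2b^a\Lambda N^{\delta-1}$. Put $H=\{x:\rho_{xx}>\eta\}$ and
$$
\gamma=|H|\eta+\sum_{x\notin H}\rho_{xx}=\sum_x(\rho_{xx}\wedge\eta)\le1\wedge L\eta^{1-\delta/2}.
$$
The diagonal mass of $\rho$ outside $H$ is at most $\gamma$. That of $\widehat\rho$ is at most $1-\sum_{x\in H}(\rho_{xx}-\eta)=\gamma$. If $0\preceq M\preceq I$, row $x$ of $M$ has squared norm at most $M_{xx}$. So each of $\rho$ and $\widehat\rho$ has squared Frobenius norm at most $2\gamma$ outside $H\times H$. Therefore
$$
\|\Delta\|_F^2\le\gamma^2+8\gamma\le9L\eta^{1-\delta/2}.
$$
Jensen's inequality finishes the proof. ∎

**Proof of Theorem 1.** We use the curvature argument of Vu and Lei (2013). Let $D=QQ^\dagger-\widehat Q\widehat Q^\dagger$. Since $\mathrm{tr}(\widehat\rho D)\le0$,
$$
\tfrac12(\lambda_m-\lambda_{m+1})\|D\|_F^2\le\mathrm{tr}(\rho D)\le\mathrm{tr}\{(\rho-\widehat\rho)D\}\le\|\widehat\rho-\rho\|_F\|D\|_F .
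$$
Now apply Theorem 3(i). ∎

### 6.2 Proofs of Theorems 2 and 3(ii)

For densities $f^\pm$, let
$$
\mathcal H^2=\int\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\int\frac{(f^+-f^-)^2}{f^++f^-},\qquad 0/0=0 .
$$
We use Le Cam's two-point bound (Tsybakov (2009), Chapter 2). If two targets are at distance at least $\epsilon$ and the laws of the data have $\mathcal H^2\le1/4$, then every estimator has mean squared error at least $\epsilon^2/16$ at one of them.

We construct a random pair $\rho^\pm$ for which the average of $\mathcal H^2$ is at most $1/(4N)$ under *every* product measurement on one copy. The quantity $\mathcal H^2$ is subadditive over independent observations, and it averages over the randomness of the design. Some pair then has $\mathcal H^2\le1/4$ for the whole experiment.

A POVM on qubit $j$ can be written as $F_j\,d\pi_j$, where $\pi_j$ is the law of the outcome under the state $I/2$ and
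$$
F_j=\begin{pmatrix}1+\eta_j&\zeta_j\\ \bar\zeta_j&1-\eta_j\end{pmatrix},\qquad \eta_j^2+|\zeta_j|^2\le1,\qquad E\eta_j=0 .
$$
Here $E$ refers to $\bigotimes_j\pi_j$. With respect to this measure, the outcome under $\rho$ has density $\mathrm{tr}(\rho\bigotimes_jF_j)$. Let $p_j=E\eta_j^2$, so that $E|\zeta_j|\le1-p_j/2$.

For $J\subset[b]$, let $\zeta_J=\prod_{j\in J}\zeta_j$, and define $D_J$ and $H_J$ by $D_J\pm H_J=\prod_{j\in J}(1\pm\eta_j)$. Then $D_J^2\ge H_J^2+|\zeta_J|^2$. In particular,
$$
(\operatorname{Im}\zeta)^2\le2|\zeta|\,(D_J-|\operatorname{Re}\zeta|)\qquad\text{whenever }|\zeta|=|\zeta_J|.\tag{6.1}
$$

**Case $r\ge2$.** Let $P$ be a uniformly random set of $\ell$ qubits and $J=[b]\setminus P$. List $\{0,1\}^P$ as $t_1,\dots,t_{2^\ell}$. Let $u_\nu$ and $v_\nu$ be the strings that equal $t_\nu$ on $P$ and are constantly $0$ and $1$, respectively, on $J$. For $0<\epsilon\le\lambda_r$ and $\nu\le2^\ell$, set
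$$
q_\nu^\pm=\frac{e_{u_\nu}+e^{\pm\mathrm i\phi_\nu}e_{v_\nu}}{\sqrt2},\qquad \lambda_\nu\sin\phi_\nu=(-1)^{\|t_\nu\|_1}\epsilon .
$$
For $2^\ell<\nu\le r$, let $q_\nu^+=q_\nu^-$ be distinct basis vectors whose strings are not constant on $J$. There are enough of these because $b\ge\ell+2$.

Put $\rho^\pm=\sum_\nu\lambda_\nu q_\nu^\pm q_\nu^{\pm\dagger}$. Then $\|\rho^+-\rho^-\|_2=\epsilon$ and $\|\sin(Q^+,Q^-)\|_2\ge|\sin\phi_1|\ge\epsilon$.

Write $w_t=\prod_{j\in P}\{1+(-1)^{t_j}\eta_j\}$. Each $\nu\le2^\ell$ contributes $\lambda_\nu w_{t_\nu}\{D_J+\operatorname{Re}(e^{\pm\mathrm i\phi_\nu}\zeta_J)\}$ to the density $f^\pm$. Consequently
$$
f^+-f^-=-2^{\ell+1}\epsilon\,\operatorname{Im}\zeta_J\prod_{j\in P}\eta_j,\qquad 
f^++f^-\ge2^{\ell+1}\lambda_r(D_J-|\operatorname{Re}\zeta_J|).
$$
By (6.1) and independence,
$$
\mathcal H^2\le\frac{4^{\ell+1}\epsilon^2}{\lambda_r}\prod_{j\in P}\frac{p_j}2\prod_{j\notin P}\Big(1-\frac{p_j}2\Big).
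$$
The products sum to at most one over $P$. So the average of $\mathcal H^2$ is at most $4r^2\epsilon^2/\{\lambda_r\binom b\ell\}$. Both lower bounds follow on taking
$$
\epsilon^2=\lambda_r^2\wedge\frac{\lambda_r\binom b\ell}{16r^2N}.
$$

**Case $r=1$.** Choose $k$ uniformly among the powers of two in $[1,b/2]$. Choose disjoint sets $J_1,J_2$ of size $k$ and phases $\vartheta_1,\vartheta_2$ uniformly and independently. For $t\in\{0,1\}^2$, let $x(t)$ equal $t_i$ on $J_i$ and zero elsewhere. For $0<\epsilon\le1/2$, put
$$
q^\pm=\frac12\sum_t\exp\big\{\mathrm i(t_1\vartheta_1+t_2\vartheta_2)\pm\mathrm i\epsilon(-1)^{t_1+t_2}\big\}e_{x(t)} .
$$
The two pure states are at spectral distance $\sin2\epsilon\ge\epsilon$.

Let $\xi_i=e^{\mathrm i\vartheta_i}\zeta_{J_i}$, $G_i=D_{J_i}+\operatorname{Re}\xi_i$, $G_i'=D_{J_i}-\operatorname{Re}\xi_i$, and $w=\prod_{j\notin J_1\cup J_2}(1+\eta_j)$. Expanding $e^{\pm\mathrm i\epsilon(-1)^{t_1+t_2}}=\cos\epsilon\pm\mathrm i(-1)^{t_1+t_2}\sin\epsilon$ gives
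$$
f^\pm=w\big\{G_1G_2\cos^2\epsilon+G_1'G_2'\sin^2\epsilon\pm(H_{J_1}\operatorname{Im}\xi_2+H_{J_2}\operatorname{Im}\xi_1)\sin2\epsilon\big\}.
$$
By (6.1),
$$
\frac{(f^+-f^-)^2}{f^++f^-}\le32\,\epsilon^2w\Big(\frac{H_{J_1}^2}{G_1}|\zeta_{J_2}|+\frac{H_{J_2}^2}{G_2}|\zeta_{J_1}|\Big).
$$
The average of $H_{J_i}^2/G_i$ over $\vartheta_i$ is $H_{J_i}^2(D_{J_i}^2-|\zeta_{J_i}|^2)^{-1/2}\le|H_{J_i}|$. Also $Ew=1$. It remains to bound the average of $E|H_{J_1}|\,E|\zeta_{J_2}|$.

Both factors are at most one. The first is the total variation distance between the densities $\prod_{j\in J_1}(1\pm\eta_j)$, whose affinity is $\prod_{j\in J_1}E(1-\eta_j^2)^{1/2}\ge\prod_{j\in J_1}(1-p_j)$. It is therefore at most $(2\sum_{j\in J_1}p_j)^{1/2}$. The second is at most $\prod_{j\in J_2}(1-p_j/2)$.

Let $\bar p=b^{-1}\sum_jp_j$. By the inequalities of Jensen and Maclaurin, the average of the product for given $k$ is at most $(2k\bar p)^{1/2}\wedge e^{-k\bar p/2}$. The sum of these bounds over powers of two is bounded by an absolute constant. Thus the average of $\mathcal H^2$ is at most $C\epsilon^2/\log(2b)$. Take $\epsilon^2=\frac14\wedge\frac{\log(2b)}{4CN}$. ∎

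## A Appendix

### A.1 Proof of Proposition 1

Assume $\Delta\ne0$. Let $S$ index its nonzero rows, and let $h=s\wedge b$. Throughout this section the $z_j$ are independent and uniform on the unit circle. For a random matrix $R$, write $\|R\|_{L^2}=(E\|R\|_2^2)^{1/2}$.

Put $\tau=1/\{9(\ell+2)\}$, so that $(1+2\tau)^{\ell+2}\le5/4$. For a matrix $M$ on any set of qubits, not necessarily Hermitian, define
$$
\Phi(M)=\max_{P,t}\ \tau^{|P|}\|M\|_{P,t}.
$$
For a prefix $\alpha\in\{0,1\}^k$, let $\Delta_\alpha$ be the corresponding diagonal block of $\Delta$. It is a matrix on qubits $k+1,\dots,b$. Define
$$
\Theta^2=\max_{0\le k\le b}\sum_{\alpha\in\{0,1\}^k}\Phi(\Delta_\alpha)^2,\qquad 
W_j=\max_{0\le k\le b}\ \max_{|P|\le j}\|\Delta\|_{[k]\cup P}^2 .
$$
Both depend on the ordering of the qubits. We bound $\|\Delta\|_{\max}$ by $\Theta$ in Lemma 3, $\Theta$ by $W_\ell$ or $W_{\ell+1}$ in Lemma 4, and these by $\|\Delta\|_\mu$ in Lemma 5.

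#### A.1.1 Two elementary lemmas

Let $T$ and $P$ be disjoint sets of qubits and $t\in\{0,1\}^P$. Let $M^{\langle T\rangle}=M^{\langle T\rangle}(P,t,z)$ be the matrix on the qubits in $T$ with entries
$$
M^{\langle T\rangle}_{uv}=\sum_{x_T=u,\ y_T=v,\ x_P=y_P=t}M_{xy}\prod_{j\notin T}z_j^{x_j-y_j}.
$$
We say that the qubits outside $T\cup P$ have been *contracted*. The $(u,u)$ entry is $M(P\cup T,(t,u),z)$. Moreover $M^{\langle T\rangle}=V^\dagger MV$ for a matrix $V$ that does not depend on $M$. So this operation does not increase the number of negative eigenvalues of a Hermitian matrix.

**Lemma 1.** *Write $M^{\langle T\rangle}=\beta\sigma_3^{\otimes T}+R$, where $R$ collects the other terms of the Pauli expansion. With $\phi=\tau^{-|P|-|T|}\Phi(M)$,*
$$
\|M^{\langle T\rangle}\|_{L^2}\le(1+2\tau)^{|T|}\phi,\qquad \|R\|_{L^2}\le\{(1+2\tau)^{|T|}-1\}\phi .
$$

*Proof.* For a $2\times2$ matrix $g$, let $g(z)=g_{00}+g_{11}+g_{10}z+g_{01}\bar z$. For $i=0,1,2$ we have $\mathrm{tr}(g\sigma_i)=E\{\chi_i(z)g(z)\}$, where $\chi_0=1$, $\chi_1=z+\bar z$ and $\chi_2=\mathrm i(z-\bar z)$. The $L^2$ norms of these multipliers sum to $1+2\sqrt2<4$.

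Let $B$ be a Pauli matrix on $T$ with $\sigma_3$ exactly on $T'\subset T$. Then $\mathrm{tr}(M^{\langle T\rangle}B)$ is a signed sum of the $2^{|T'|}$ functions $M(P\cup T',(t,u),z)$, integrated against the multipliers on $T\setminus T'$. By the Cauchy–Schwarz inequality, the $L^2$ norms of the coefficients $2^{-|T|}\mathrm{tr}(M^{\langle T\rangle}B)$ with a given $T'$ sum to at most
$$
2^{-|T|}\,2^{|T'|}\,4^{|T\setminus T'|}\,\tau^{-|P|-|T'|}\Phi(M)=(2\tau)^{|T\setminus T'|}\phi .
$$
Sum over all $T'$ for the first bound and over $T'\ne T$ for the second. ∎

**Lemma 2.** *Suppose the Hermitian matrix $\begin{pmatrix}X&Y\\Y^\dagger&X'\end{pmatrix}$ has at most $r$ negative eigenvalues. Then the $(r+1)$-st largest singular value $\varsigma$ of $Y$ satisfies $\varsigma^2\le\|X\|_2\|X'\|_2$.*

*Proof.* Let $u_i,v_i$, $i\le r+1$, be leading left and right singular vectors of $Y$, and let $\gamma>0$. At the vector $(\gamma\sum c_iu_i,\,-\gamma^{-1}\sum c_iv_i)$, the quadratic form is at most $(\gamma^2\|X\|_2+\gamma^{-2}\|X'\|_2-2\varsigma)\|c\|_2^2$. These vectors form a space of dimension $r+1$, so the bracket is nonnegative. Minimize over $\gamma$. ∎

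#### A.1.2 A large entry survives contraction

**Lemma 3.** $\|\Delta\|_{\max}^2\le Ch^{r(r+3)+1}\Theta^2$.

*Proof.* We contract the qubits one at a time. When contraction could cause cancellation, we keep the qubit instead, and this produces a large minor.

*Step 1: the process.* Put $\Gamma=2\sqrt h/\tau$ and $K=2rh\Gamma^{r+1}$. At stage $k=b,b-1,\dots,0$ we have a set $T_k\subset\{k+1,\dots,b\}$ of kept qubits, starting from $T_b=\emptyset$. Let $\Delta^{(k)}=\Delta^{\langle[k]\cup T_k\rangle}$, with $P=\emptyset$. Divide it into blocks $\Delta^{(k)}_{\alpha\alpha'}$ indexed by $\alpha,\alpha'\in\{0,1\}^k$.

Let $V_{k,j}$ be the largest modulus of a minor of order $j$ lying within one block, or zero if there is none. Define
$$
\Psi_k=\max_{1\le j\le r+1}K^{(j-1)/2}V_{k,j}^{1/j},\qquad\text{so that}\quad V_{k,j}\le\Psi_k^jK^{-\binom j2}.\tag{A.1}
$$
Note that $\Psi_b=\|\Delta\|_{\max}$.

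Stop if $k=0$ or if the maximum in (A.1) is attained at $j=r+1$. The latter includes the case $\Psi_k=0$. Otherwise, keep qubit $k$ if the choice $T_{k-1}=T_k\cup\{k\}$ gives $\Psi_{k-1}\ge\Gamma\Psi_k$. If it does not, contract qubit $k$, so that $T_{k-1}=T_k$. These decisions depend only on $z_{k+1},\dots,z_b$.

Call $k$ *branching* if two strings of $S$ first differ at position $k$. There are at most $h$ branching positions. If $k$ is not branching, at most one block is nonzero in each group of four that is merged at this step. Then qubit $k$ is contracted and every $V_{k,j}$ is unchanged. Hence only branching qubits are kept, and the stopping stage takes at most $h+1$ possible values.

*Step 2: the effect of one contraction.* Suppose a branching qubit $k$ is contracted. Write $\Psi=\Psi_k>0$. Let $Y$ be a submatrix of order $j\le r$ attaining it, so that $|\det Y|=\Psi^jK^{-\binom j2}$. Let $Y_1$, $Y_2$ and $Y_3$ be the submatrices obtained by flipping bit $k$ in the row indices, the column indices, and both.

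Up to a scalar of modulus one, a block at stage $k-1$ contains the submatrix
$$
\widetilde Y=Y+\xi Y_1+\xi'Y_2+\xi\xi'Y_3=(I+\xi Y_1Y^{-1})\,Y\,(I+\xi'Y^{-1}Y_2)+\xi\xi'\Sigma .
$$
Here each of $\xi,\xi'$ is $z_k$ or $\bar z_k$, and $\Sigma=Y_3-Y_1Y^{-1}Y_2$.

Each entry of the Schur complement $\Sigma$ is a minor of order $j+1$ divided by $\pm\det Y$. This minor would lie within one block if qubit $k$ were kept. Since the qubit was not kept, (A.1) gives
$$
\|\Sigma\|_{\max}\le\frac{(\Gamma\Psi)^{j+1}K^{-\binom{j+1}2}}{\Psi^jK^{-\binom j2}}=\Gamma^{j+1}\Psi K^{-j}.
$$

Let $g=\det(I+\xi Y_1Y^{-1})\det(I+\xi'Y^{-1}Y_2)$. Expand $g\det Y=\det(\widetilde Y-\xi\xi'\Sigma)$ into products of complementary minors of $\widetilde Y$ and $\Sigma$. Using $\binom ji^2i!\le\binom jij^i$, we obtain
$$
|g|\,\Psi^jK^{-\binom j2}\le\sum_{i=0}^j\binom ji\big(j\Gamma^{j+1}\Psi K^{-j}\big)^i\,\Psi_{k-1}^{j-i}K^{-\binom{j-i}2}.
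$$
Now $ij+\binom{j-i}2=\binom j2+\binom{i+1}2\ge\binom j2+i$. It follows that
$$
|g|\,\Psi^j\le\big(\Psi_{k-1}+j\Gamma^{j+1}\Psi/K\big)^j,\qquad\text{and so}\quad \Psi_{k-1}\ge\Big(|g|^{1/j}-\frac1{2h}\Big)\Psi .
$$
Each factor of $g$ is a polynomial in $\xi$ or $\xi'$ with constant term one. Jensen's formula gives $E_{z_k}\log|g|\ge0$, and hence $E_{z_k}|g|^{1/j}\ge1$. Therefore $E_{z_k}\Psi_{k-1}\ge(1-\frac1{2h})\Psi_k$.

All other steps do not decrease $\Gamma^{-|T_k|}\Psi_k$. At the stopping stage $k_*$ we thus have
$$
E\big[\Gamma^{-|T_{k_*}|}\Psi_{k_*}\big]\ge\Big(1-\frac1{2h}\Big)^h\|\Delta\|_{\max}\ge\tfrac12\|\Delta\|_{\max}.\tag{A.2}
$$

*Step 3: the stopping stage.* We claim that, for $k=k_*$,
$$
\Psi_k\le(r+1)K^r\max_\alpha\|\Delta^{(k)}_{\alpha\alpha}\|_2 .\tag{A.3}
$$
This is clear if $\Psi_k=0$. It is also clear if $k=0$, since there is then one block and $V_{0,j}^{1/j}$ is at most its spectral norm.

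Otherwise $\Psi_k$ is attained by a submatrix $Y$ of order $r+1$ in some block $\Delta^{(k)}_{\alpha\alpha'}$. Cramer's rule and (A.1) give $\|Y^{-1}\|_{\max}\le K^r/\Psi_k$. The $(r+1)$-st singular value of the block is therefore at least $\Psi_k/\{(r+1)K^r\}$. This proves (A.3) directly if $\alpha=\alpha'$, and by Lemma 2 if $\alpha\ne\alpha'$.

Finally, $\Delta^{(k)}_{\alpha\alpha}=\Delta_\alpha^{\langle T_k\rangle}$. For each fixed $T$, Lemma 1 gives $\|\Delta_\alpha^{\langle T\rangle}\|_{L^2}\le(2/\tau)^{|T|}\Phi(\Delta_\alpha)$. Square (A.2), apply the Cauchy–Schwarz inequality and (A.3), and sum over $\alpha$ and the possible values of $k_*$ and $T_{k_*}$. This gives
$$
\tfrac14\|\Delta\|_{\max}^2\le(r+1)^2K^{2r}(h+1)\,\Theta^2\sum_Th^{-|T|},
$$
where $T$ ranges over sets of branching positions. The last sum is at most $e$, and $K^{2r}=Ch^{r(r+3)}$. ∎

#### A.1.3 Few $\sigma_3$ measurements suffice

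**Lemma 4.** *(i) $\Theta^2\le(b+1)^{\ell+1}W_{\ell+1}$. (ii) $\Theta^2\le16s^{18}W_\ell$.*

*Proof.* (i) Let $M=\Delta_\alpha$ with $\Phi(M)>0$, and let $(P,t)$ attain $\Phi(M)$. Suppose that $P$ contains a set $T$ of size $\ell+2$. Apply Lemma 1 to $M^{\langle T\rangle}(P\setminus T,t_{P\setminus T},z)=\beta\sigma_3^{\otimes T}+R$. Then $\phi=\|M\|_{P,t}$.

If $|\beta|>\|R\|_2$, this Hermitian matrix has $2^{\ell+1}>r$ negative eigenvalues, which is impossible. So its diagonal entry $M(P,t,z)$ has modulus at most $2\|R\|_2$ for every $z$. Taking $L^2$ norms gives $\phi\le\phi/2$, a contradiction.

Hence $|P|\le\ell+1$, and $\Phi(\Delta_\alpha)^2\le\sum_{|P|\le\ell+1}\|\Delta_\alpha\|_P^2$. Summing over $\alpha\in\{0,1\}^k$ proves (i).

(ii) Let $s_\alpha$ be the number of strings in $S$ with prefix $\alpha$. Among prefixes of all lengths with $s_\alpha\ge1$, choose $\alpha$ to maximize $\Phi(\Delta_\alpha)/s_\alpha^9$. Put $F=\Phi(\Delta_\alpha)$. The counts at any fixed length sum to at most $s$, so $\Theta\le F(s/s_\alpha)^9$. It suffices to prove
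$$
W_\ell^{1/2}\ge F/(4s_\alpha).\tag{A.4}
$$

Extend $\alpha=\alpha_0$ one bit at a time to $\alpha_1,\alpha_2,\dots$, always choosing an extension with the larger count. The path ends at a string $x\in S$. According to its first qubit, $\Delta_{\alpha_i}$ splits into the diagonal block $X_i=\Delta_{\alpha_{i+1}}$, another diagonal block $X_i'$, and off-diagonal blocks $Y_i$ and $Y_i^\dagger$.

Let $\theta_is_\alpha$ be the count of the extension that was not chosen. Then $\theta_i\le1/2$ and $\sum_i\theta_i\le1$. By the choice of $\alpha$,
$$
\Phi(X_i)\le F,\qquad\Phi(X_i')\le\theta_i^9F .
$$
The function $\Phi$ satisfies the triangle inequality and is invariant under adjoints. If only one of the four blocks of a matrix is nonzero, the matrix and that block have the same value of $\Phi$. Therefore
$$
F\le|\Delta_{xx}|+\sum_i\{2\Phi(Y_i)+\Phi(X_i')\}\le|\Delta_{xx}|+2\sum_i\Phi(Y_i)+F/256 .
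$$
If $|\Delta_{xx}|\ge F/4$, then (A.4) holds by taking $k=b$ in $W_\ell$. Otherwise some $i$ satisfies
$$
\Phi(Y_i)>\theta_iF/4 .\tag{A.5}
$$
In that case $Y_i\ne0$, so $\theta_i\ge1/s_\alpha$.

Let $(P,t)$ attain $\Phi(Y_i)$, and suppose that $P$ contains a set $T$ of size $\ell+1$. Apply the operation $M\mapsto M^{\langle T\rangle}(P\setminus T,t_{P\setminus T},z)$ to all four blocks. The resulting Hermitian block matrix has at most $r$ negative eigenvalues.

Write $Y_i^{\langle T\rangle}=\beta\sigma_3^{\otimes T}+R$. This matrix has $2^{\ell+1}\ge r+1$ singular values, each at least $|\beta|-\|R\|_2$. Lemma 2 yields
$$
|Y_i(P,t,z)|\le|\beta|+\|R\|_2\le2\|R\|_2+\big(\|X_i^{\langle T\rangle}\|_2\,\|X_i'^{\langle T\rangle}\|_2\big)^{1/2}.
$$
Take $L^2$ norms and multiply by $\tau^{|P|}$. Lemma 1 and the Cauchy–Schwarz inequality give $\Phi(Y_i)\le\frac12\Phi(Y_i)+\frac54\theta_i^{9/2}F$. Thus
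$$
\Phi(Y_i)\le\tfrac52\,2^{-7/2}\,\theta_iF\le\theta_iF/4,
$$
contrary to (A.5). Hence $|P|\le\ell$.

Let $k$ be the length of $\alpha_i$. The function $Y_i(P,t,z)$ is a Fourier coefficient of $\Delta_{\alpha_i}(P,t,z)$ in the variable $z_{k+1}$. It follows that $\|\Delta\|_{[k]\cup P}\ge\|Y_i\|_{P,t}\ge\Phi(Y_i)$. Now (A.5) gives (A.4). ∎

#### A.1.4 Averaging over the ordering of the qubits

**Lemma 5.** *(i) For some ordering of the qubits, $W_{\ell+1}\le Cb^{\ell+3}\Lambda\|\Delta\|_\mu^2$.*

*(ii) For some ordering of the qubits, $W_\ell\le Cs^{\ell+2}\Lambda\|\Delta\|_\mu^2$.*

*Proof.* Order the qubits uniformly at random, and let $A_k$ be the set of the first $k$.

(i) $W_{\ell+1}$ is a maximum of at most $(b+1)^{\ell+2}$ terms $\|\Delta\|_A^2$. In each term, $A$ is uniform among the sets of some fixed size. Each term therefore has mean at most $Z_b(b+1)^{\ell+1}\|\Delta\|_\mu^2$. The claim follows from $b^\ell Z_b\le C\Lambda$.

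(ii) Let $\Pi(A)$ be the partition of $S$ according to the value of $x_A$. By (2.1), $\|\Delta\|_A$ depends on $A$ only through $\Pi(A)$. The same is then true of
$$
G(A)=\max_{|P|\le\ell}\|\Delta\|_{A\cup P}^2,
$$
and $W_\ell=\max_kG(A_k)$.

Call $j\in A$ *essential* if $\Pi(A\setminus\{j\})\ne\Pi(A)$. Such a $j$ is the only element of $A$ separating some pair of strings. When the elements of $A$ are added one at a time, each essential element therefore increases the number of cells. So there are at most $s-1$ essential elements.

A minimal maximizer $P$ in $G(A)$ is disjoint from $A$ and consists of essential elements of $A'=A\cup P$. Given $A'$, there are at most $s^\ell$ such sets $P$. If $k=|A|$ and $k'=|A'|$, then
$$
\binom b{k'}\Big/\binom bk\le\Big(\frac{2b}{k+1}\Big)^\ell,\qquad k'+1\le(\ell+1)(k+1).
$$
Hence $1/\{(k+1)\binom bk\}\le Cb^\ell Z_b\,\mu(A')$. Summing over $A$ gives
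$$
E\sum_{k=0}^b\frac{G(A_k)}{k+1}=\sum_A\frac{G(A)}{(|A|+1)\binom b{|A|}}\le Cs^\ell\Lambda\|\Delta\|_\mu^2 .\tag{A.6}
$$

We compare this sum with $\max_kG(A_k)$ by backwards analysis (Seidel (1993)). Call $k\in[b]$ a *break* if $\Pi(A_k)\ne\Pi(A_{k-1})$, and declare $b+1$ a break. There are at most $s$ breaks.

Given $A_j,\dots,A_b$, the $j$-th qubit is uniform in $A_j$. So $j$ is a break with conditional probability at most $s/j$. For $j<k$ it follows that
$$
\Pr(j\text{ and }k\text{ are breaks})\le(s/j)\Pr(k\text{ is a break}).
$$
Let $\gamma=1/(4s^2)$. Summing shows that two breaks with $(1-\gamma)k\le j<k$ exist with probability at most $2\gamma s\cdot s=1/2$.

On the complementary event, every maximal interval $\{j,\dots,k-1\}$ on which the partition is constant satisfies
$$
\sum_{i=j}^{k-1}\frac1{i+1}\ge\frac{k-j}k\ge\gamma .
$$
So $\gamma W_\ell\le\sum_kG(A_k)/(k+1)$ with probability at least $1/2$. Together with (A.6), this proves (ii). ∎

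**Proof of Proposition 1.** Lemmas 3 and 4 hold for every ordering of the qubits. If $s\le b$, combine Lemmas 3, 4(ii) and 5(ii). The resulting power of $h=s$ is $r^2+3r+\ell+21$. If $s>b$, combine Lemmas 3, 4(i) and 5(i). The resulting power of $h=b$ is $r^2+3r+2\ell+5$. Both are at most $a$, because $\ell\le r-1$ and $2\ell\le r$. ∎

### A.2 Proof of Proposition 2

Condition on $\widehat S$. Let $\mathcal V$ be the real space of Hermitian matrices supported on $\widehat S\times\widehat S$. Let $\{B_j\}$ be a basis of $\mathcal V$ that is orthonormal for $\langle\cdot,\cdot\rangle_\mu$. Completing the square shows that $\widehat\rho$ is the projection of
$$
\widetilde\rho=\sum_jB_j\cdot\frac1n\sum_{i=1}^nB_j(\omega_i)
$$
onto the feasible set. By (3.1), the mean $\bar\rho$ of $\widetilde\rho$ is the orthogonal projection of $\rho$ onto $\mathcal V$.

Put $\mathcal K(\omega)=\sum_jB_j(\omega)^2=\sup\{M(\omega)^2:M\in\mathcal V,\ \|M\|_\mu\le1\}$. For $|u_1|=\dots=|u_b|=1$, the map $M_{xy}\mapsto M_{xy}u^{x-y}$ is an isometry of $\mathcal V$ that rotates $z$. Hence $\mathcal K$ depends only on $(A,t)$. Since $\Pr(t\mid A)\le1$,
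$$
nE\|\widetilde\rho-\bar\rho\|_\mu^2\le E\,\mathcal K(\omega)\le\sum_A\mu(A)\sum_t\mathcal K(A,t)=\sum_j\|B_j\|_\mu^2=|\widehat S|^2 .\tag{A.7}
$$

The restriction $\rho'$ of $\rho$ to $\widehat S\times\widehat S$ is feasible. Projections onto closed convex sets are contractions, so
$$
\|\widehat\rho-\rho\|_\mu\le\|\widetilde\rho-\bar\rho\|_\mu+2\|\rho-\rho'\|_\mu .\tag{A.8}
$$

Write $p_x=\rho_{xx}$. By (2.1), a matrix supported on one row or one column satisfies $\|M\|_\mu\le\|M\|_F$. Row $x$ and column $x$ of $\rho$ have norm at most $p_x^{1/2}$. Therefore $\|\rho-\rho'\|_\mu\le2\sum_{x\notin\widehat S}p_x^{1/2}$.

We now average over $\widehat S$. Minkowski's inequality and the bound $v^{1-\delta}e^{-v}\le1$ give
$$
\big(E\|\rho-\rho'\|_\mu^2\big)^{1/2}\le2\sum_xp_x^{1/2}e^{-np_x/2}\le2Ln^{(\delta-1)/2}.\tag{A.9}
$$

Finally, $|\widehat S|$ is at most the number of strings with $p_x>1/n$ plus the binomial number of draws that fall on other strings. This sum has mean $\sum_x(1\wedge np_x)\le Ln^{\delta/2}$, and its variance is at most its mean. Since $L\ge1$, we get $E|\widehat S|^2\le2L^2n^\delta$. Combining this with (A.7)–(A.9),
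$$
E\|\widehat\rho-\rho\|_\mu^2\le(\sqrt2+4)^2L^2n^{\delta-1}.
$$

To obtain the stated constant, use the following sharper form of (A.8). The projection inequality $\langle\widetilde\rho-\widehat\rho,\rho'-\widehat\rho\rangle_\mu\le0$ and the orthogonality $\rho-\bar\rho\perp\mathcal V$ give
$$
\|\widehat\rho-\rho\|_\mu^2\le\|\rho'-\rho\|_\mu^2+2\langle\widetilde\rho-\bar\rho,\widehat\rho-\rho'\rangle_\mu-\|\widehat\rho-\rho'\|_\mu^2\le\|\rho'-\rho\|_\mu^2+\|\widetilde\rho-\bar\rho\|_\mu^2 .
$$
By (A.7) and (A.9), the right side has mean at most $6L^2n^{\delta-1}$, which proves the proposition. ∎
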